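\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Smallest Unions of $k$-Testable Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When examples from several languages are mixed, a learner should explain them by as few languages as possible. We solve this minimization problem for languages that are $k$-testable in the strict sense, when the window $k$ may be chosen freely. If the union is accepted by a deterministic automaton with $n$ states, then the least number of components is attained with a window of $20n^2+1$ symbols, however large that number is. The quadratic order is optimal. We also determine the complexity of deciding whether $s$ components suffice. The problem is polynomial for $s=2$ and NP-complete for each fixed $s\geq3$. It is $\Sigma_2^p$-complete for $s$ in unary and NEXPTIME-complete for $s$ in binary.
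\keywords{grammatical inference \and $k$-testable languages \and union of languages \and computational complexity}
\end{abstract}

\section{Introduction}

A language is $k$-testable in the strict sense ($k$-TSS) if membership can be checked by sliding a window of $k$ symbols over the input \cite{MP}. These languages are a standard target in grammatical inference because positive examples suffice to identify them \cite{GV}.

Linard, de la Higuera and Vaandrager \cite{LHV} considered examples that come from several $k$-TSS languages at once. They proved that the union is identifiable in the limit. Their first learner may use a huge number of components, so they proposed a clustering algorithm that merges components without changing the union. That algorithm has no optimality guarantee, and it takes $k$ as given.

The number of components depends on the window. The language $\{abba,cbbc\}$ needs two components for $k=3$ and one for $k=4$, whereas $ab^*a\cup cb^*c$ needs two however large $k$ is. Let $\cov_k(L)$ be the least number of $k$-TSS languages whose union is $L$, or $\infty$ if there is no such decomposition, and put
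\[
\cov(L)=\min_{k>0}\cov_k(L).
\]
We ask when a longer window stops helping, and how hard it is to find the optimum.

Earlier work concerns the two extremes. Whether $\cov(L)=1$ can be decided in polynomial time \cite{Caron}. Quadratic window bounds are known for a single locally testable or local automaton \cite{KM,BS}. Finiteness of $\cov(L)$ can be studied through ordered semigroups \cite{PPW}, but that theory does not count components. The method of the delay theorem \cite{Straubing,Tilson} can be adapted to count them, as we explain in Section~\ref{sec:cons}. It gives a window proportional to the size of the transition monoid, which may be exponential in the number of states. Least numbers of components have also been studied for union-free languages \cite{AG} and sequential weighted automata \cite{DJRV}. We know of no earlier study of $\cov(L)$.

Our first contribution is a normal form for decompositions. Every component can be replaced by one that is specified by a binary relation on the $n$ states of the minimal automaton. It follows that
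\[
\cov_k(L)=\cov(L)\qquad\text{for all }k\geq 20n^2+1,
\]
which is optimal up to the constant. Our second contribution is the following classification of the problem ``is $\cov(L)\leq s$?'', where $L$ is given by a deterministic finite automaton (DFA).
\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
number $s$ of components & complexity\\
\midrule
$s=2$ & polynomial time\\
any fixed $s\geq 3$ & NP-complete\\
part of the input, in unary & $\Sigma_2^p$-complete\\
part of the input, in binary & NEXPTIME-complete\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:def} fixes notation. Section~\ref{sec:normal} proves the normal form and Section~\ref{sec:complexity} the classification. Section~\ref{sec:cons} treats learning, shifts of finite type and disjoint unions.

\section{$k$-Testable Languages}
\label{sec:def}

\subsection{Strings and Automata}

The empty string is $\lambda$. The \emph{positions} of a string $w$ are $0,\ldots,|w|$, and $w[t:t']$ is the substring between positions $t$ and $t'$. We abbreviate $w[0:t]$ to $w[:t]$ and $w[t:|w|]$ to $w[t:]$.

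Let $L$ be a nonempty regular language. Its minimal DFA $\A$ has a set $Q$ of $n$ useful states, an initial state $\iota$ and a set $\Acc$ of accepting states. Missing transitions lead to a rejecting sink $\bot\notin Q$. We write $q\cdot w$ for the state reached from $q$ by $w$. States $p$ and $q$ have a \emph{common loop} if $p\cdot z=p$ and $q\cdot z=q$ for some $z\neq\lambda$.

The strongly connected component (SCC) of $p\in Q$ is denoted $[p]$. A string is \emph{inner at $p$} if the path it labels from $p$ stays in $[p]$.

\subsection{$k$-Testable Languages}

A $k$-TSS language is given by sets $I,F\subseteq\Sigma^{k-1}$ and $T\subseteq\Sigma^k$, and a set of strings shorter than $k-1$. Its other members are the strings that begin with an element of $I$, end with an element of $F$, and have all their substrings of length $k$ in $T$.

We write $\overline{X}^{k}$ for the least $k$-TSS language containing $X$. This is the closure $\gamma_k\circ\alpha_k(X)$ of \cite{LHV}. Its defining sets are the prefixes, suffixes, substrings and short strings that occur in $X$. The following characterization is classical \cite{dLR}.

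\begin{lemma}
\label{cross}
A language $K$ is $k$-TSS iff $xuy\in K$ and $x'uy'\in K$ imply $xuy'\in K$ whenever $|u|\geq k-1$.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, let $w\in\overline{K}^{k}$ with $|w|\geq k-1$. By induction on its length, each prefix of $w$ is a prefix of a member of $K$. One more application of the hypothesis, to a member of $K$ with the same last $k-1$ symbols as $w$, gives $w\in K$.\qed
\end{proof}

We call $xuy'$ a \emph{crossover}. By Lemma~\ref{cross}, $\cov_k(L)$ is nonincreasing in $k$. Moreover, a string can be crossed with itself. Hence, if $L$ is a union of $k$-TSS languages, then for every state $q$,
\begin{equation}
\label{self}
|u|\geq k-1\ \text{ and }\ q\cdot uvuy\in\Acc\quad\Rightarrow\quad q\cdot uy\in\Acc .
\end{equation}

\section{Decomposing into $k$-TSS Languages}
\label{sec:normal}

We first prove a version of (\ref{self}) in which the length of $u$ does not depend on $k$. We then use it to replace components by relations on $Q$.

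\subsection{Generalities}

For $p\in Q$ put
\[
\ell(p)=2n\,|[p]| .
\]
Summed over all SCCs, these numbers give $2n^2$. This is the source of the quadratic bound.

\begin{definition}
The \emph{pair graph} over $[p]$ has vertex set $[p]\times(Q\cup\{\bot\})$, and an edge $(r,q)\to(r\cdot a,q\cdot a)$ for each symbol $a$ that is inner at $r$. An SCC of this graph is \emph{terminal} if no edge leaves it. A string $\sigma$ \emph{settles} $p$ if $(p,q\cdot\sigma)$ lies in a terminal SCC for every $q\in Q\cup\{\bot\}$.
\end{definition}

If $\sigma$ settles $p$, then $v\sigma$ settles $p$ for every $v$, and $\sigma x$ settles $p\cdot x$ for every $x$ inner at $p$. Some path from $p$ to $p$ has a label that settles $p$. To build it, take the states $q$ in turn, and each time append a path from $p$ to $p$ that brings the current pair into a terminal SCC.

\begin{lemma}
\label{delete}
Suppose that $\cov(L)<\infty$ and that $\sigma$ settles $p$. Let $q$ be any state.
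\begin{enumerate}
\item[(a)] Let $x,x'$ be inner at $p$ with $p\cdot x=p\cdot x'$, and let $u$ be inner at $p\cdot x$ with $|u|\geq\ell(p)/2$. Then $q\cdot\sigma xu=q\cdot\sigma x'u$.
\item[(b)] Let $u$ be inner at $p$ with $|u|\geq\ell(p)$. Then $q\cdot u\sigma uy\in\Acc$ implies $q\cdot uy\in\Acc$, for every $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $k$ with $\cov_k(L)<\infty$. Distinct states $q_1,q_2$ in one SCC of $\A$ have no common loop. Indeed, suppose that $z$ is one, and let $q_1\cdot v=q_2$. If $q_2\cdot y\in\Acc$, then $q_1\cdot z^kvz^ky\in\Acc$, so $q_1\cdot y\in\Acc$ by (\ref{self}). By symmetry the two states are equivalent, contrary to minimality.

\paragraph{(a).}
Let $B$ be the terminal SCC containing $(p,q\cdot\sigma)$. If $\bot$ occurs in $B$, then it is the only second coordinate and there is nothing to prove. Otherwise $|B|\leq\ell(p)/2$, and the second coordinates lie in one SCC of $\A$.

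Let $E_j$ relate $(r,q_1),(r,q_2)\in B$ when $q_1\cdot v=q_2\cdot v$ for all strings $v$ of length $j$ that are inner at $r$. These are equivalence relations with $E_j\subseteq E_{j+1}$. Two vertices with the same first coordinate are related by $E_{j+1}$ iff their successors under each inner symbol are related by $E_j$. So the sequence is constant after its first repetition, and in particular from $j=|B|$ on.

The relation $E_{n^2}$ relates any two vertices with the same first coordinate. Otherwise a string of length $n^2$ would keep two states apart, a pair of states would repeat, and two distinct states of one SCC would have a common loop. Hence $E_{|B|}$ relates $(p\cdot x,q\cdot\sigma x)$ and $(p\cdot x,q\cdot\sigma x')$, which proves (a).

\paragraph{(b).}
The premise gives $q\cdot u\neq\bot$. Read $u$ from both $p$ and $q$. A pair of states repeats within $\ell(p)/2$ steps. So $u=u_1zu_2$, where $z$ is a common loop of $p\cdot u_1$ and $q\cdot u_1$, and $|u_2|\geq\ell(p)/2$. Put $u^+=u_1z^ku_2$. Then $q\cdot u^+=q\cdot u$, and by (a) the strings $\sigma u^+$ and $\sigma u$ act alike on all states. Thus $q\cdot u^+\sigma u^+y\in\Acc$. By (\ref{self}), $q\cdot uy=q\cdot u^+y\in\Acc$.\qed
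\end{proof}

\subsection{Admissible Relations}

Let $w\in L$ have the run $p_0,\ldots,p_{|w|}$. A \emph{stretch} is a maximal interval of positions whose states lie in one SCC. Each SCC gives at most one stretch. A position $t$ is \emph{deep} if its stretch contains both $t-\ell(p_t)$ and $t+\ell(p_t)$. Thus \emph{at most $4n^2$ positions of $w$ are not deep}.

In the next definition, $(p,q)\in\rho$ should be read as follows: where a member of the component is in state $p$, a crossover is allowed to be in state $q$.

\begin{definition}
\label{adm}
A relation $\rho\subseteq Q\times Q$ is \emph{admissible} if the following hold for all $(p,q)\in\rho$.
\begin{enumerate}
\item[(A1)] If the symbol $a$ is inner at $p$, then $(p\cdot a,q\cdot a)\in\rho$.
\item[(A2)] Let $(p',p')\in\rho$ and $|x|=2n^2$. If $x[:\ell(p)]$ is inner at $p$ and $u'=x[:\ell(p')]$ is inner at $p'$, then $(p'\cdot u',q\cdot u')\in\rho$.
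\end{enumerate}
The language $L_\rho$ consists of the strings $w\in L$ such that, at every deep position $t$,
\begin{enumerate}
\item[(B1)] $(p_t,p_t)\in\rho$;
\item[(B2)] $(p_t,q)\in\rho$ implies $(p_{t'},q\cdot w[t:t'])\in\rho$ for all deep $t'\geq t$;
\item[(B3)] $(p_t,q)\in\rho$ implies $q\cdot w[t:]\in\Acc$.
\end{enumerate}
\end{definition}

Every admissible relation yields a component with a quadratic window.

\begin{proposition}
\label{sound}
If $\rho$ is admissible and $k=20n^2+1$, then $\overline{L_\rho}^{\,k}\subseteq L$.
\end{proposition}
\begin{proof}
Put $b=10n^2$ and let $w\in\overline{L_\rho}^{\,k}$. If $|w|<2b$, then $w\in L_\rho$. Otherwise let $r=\lfloor|w|/b\rfloor$, and let $B_j$ be the interval of positions $[(j-1)b,jb]$ for $1\leq j\leq r$. There are strings $v_0,\ldots,v_r\in L_\rho$ that can be aligned with $w$ as follows:
\begin{itemize}
\item $v_0$ begins with $w[:b]$;
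\item $v_j$ agrees with $w$ on $B_j\cup B_{j+1}$, for $0<j<r$;
\item $v_r$ ends with $w[(r-1)b:]$.
\end{itemize}
Let $p^j_t$ be the state in the run of $v_j$ at the position aligned with $t$, and let $q_t=\iota\cdot w[:t]$. We show by induction on $j\geq1$ that some $t_j\in B_j$ is deep for $v_j$ and satisfies $(p^j_{t_j},q_{t_j})\in\rho$.

We have $(p^{j-1}_t,q_t)\in\rho$ at every $t\in B_j$ that is deep for $v_{j-1}$. For $j=1$ this is (B1). For $j>1$ it follows from the induction hypothesis and (B2).

At most $4n^2$ positions are not deep for $v_{j-1}$. At most $4n^2$ positions $t$ are among the last $2\ell(p^j_t)$ of their stretch in $v_j$. Choose a position $t$ of neither kind among the first $8n^2+1$ positions of $B_j$. Put $p'=p^j_t$ and $t_j=t+\ell(p')$. Then $t_j$ is deep for $v_j$, and $t_j\leq t+2n^2\leq jb$. By (B1) at $t_j$ and by (A1), $(p',p')\in\rho$. Now (A2), applied to $(p^{j-1}_t,q_t)$ and $x=w[t:t+2n^2]$, completes the induction step.

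Finally, (B3) for $v_r$ at $t_r$ gives $\iota\cdot w\in\Acc$.\qed
\end{proof}

Conversely, every decomposition yields admissible relations, whatever its window.

\begin{proposition}
\label{complete}
If $L$ is a union of $s$ languages that are $k$-TSS, then $L=L_{\rho_1}\cup\cdots\cup L_{\rho_s}$ for some admissible $\rho_1,\ldots,\rho_s$.
\end{proposition}
\begin{proof}
We associate a relation with each component $K$, given by sets $I,F,T$. Call a string \emph{legal} if all its substrings of length $k$ lie in $T$. If $xu$ and $uy$ are legal and $|u|\geq k-1$, then $xuy$ is legal.

Call $p$ \emph{full} if $[p]$ contains a cycle and the run of some member of $K$ traverses every path of length $k$ in $[p]$. Strings that are inner at a full state are legal. For full $p$, let $Y(p)$ be the set of legal strings $y$ such that $|y|\geq k$, $y[:k]$ is inner at $p$, and $y$ ends with an element of $F$. This set is nonempty, since it contains a suffix of the string witnessing fullness. Moreover,
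\begin{equation}
\label{prepend}
x\text{ inner at }p\ \text{ and }\ y\in Y(p\cdot x)\quad\Rightarrow\quad xy\in Y(p).
\end{equation}
Define
\[
\rho=\{(p,q)\mid p\text{ is full and }q\cdot y\in\Acc\text{ for all }y\in Y(p)\}.
\]
Since $Y(p)\neq\emptyset$, we have $\rho\subseteq Q\times Q$. Also $(p,p)\in\rho$ for every full $p$. Indeed, given $y\in Y(p)$, the witness has a prefix $x\,y[:k]$ with $\iota\cdot x=p$. Hence $xy\in K\subseteq L$.

\paragraph{Admissibility.}
Condition (A1) follows from (\ref{prepend}). Let $p,q,p',x,u'$ be as in (A2), put $u=x[:\ell(p)]$, and take $y\in Y(p'\cdot u')$. We must show that $q\cdot u'y\in\Acc$.

Reading $x$ from $p$ and $p'$, we find a prefix $x_1z$ such that $z$ is a common loop of $p\cdot x_1$ and $p'\cdot x_1$, and
\[
|x_1z|\leq|[p]|\,|[p']|\leq\tfrac12\min(|u|,|u'|).
\]
Let $u''$ be $u'$ with this occurrence of $z$ replaced by $z^k$. Let $\sigma'$ lead from $p'\cdot u'$ to $p'$ and settle $p'$. By (\ref{prepend}), $u''\sigma'u'y\in Y(p')$. This string also lies in $Y(p)$, because its prefix $x_1z^k$ is inner at $p$.

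Let $u_0$ be the shorter of $u$ and $u'$. Let $\sigma$ lead from $p\cdot u_0$ to $p$ and settle $p$. By (\ref{prepend}) and $(p,q)\in\rho$,
\[
q\cdot u_0\,\sigma\,u''\,\sigma'\,u'y\in\Acc .
\]
If $u_0=u'$, then Lemma~\ref{delete}(b) at $p'$ gives the result. Otherwise $u_0=u$ is a prefix of $u'$, and at least $\ell(p)/2$ symbols of $u$ follow $x_1z$. By Lemma~\ref{delete}(a) at $p$ we may replace $u''$ by $u'$. Lemma~\ref{delete}(b) at $p$ then gives $q\cdot u'\sigma'u'y\in\Acc$, and Lemma~\ref{delete}(b) at $p'$ gives $q\cdot u'y\in\Acc$.

\paragraph{Covering.}
Let $w\in L$. Consider each stretch that has a deep position, and let $i$ be its first position. At $i$, insert a string
\[
\theta_i=w[i:i+\ell(p_i)]\;\sigma_i
\]
that leads from $p_i$ to $p_i$ and traverses every path of length $k$ in $[p_i]$, where $\sigma_i$ settles $p_i$. The resulting string $\hat w$ is in $L$, hence in some component $K$. We show that $w\in L_\rho$ for the relation $\rho$ of that component. States at deep positions are full, so (B1) holds.

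Let $t$ be deep, in the stretch that starts at $i$, and let $(p_t,q)\in\rho$. Put $u=w[t:t+\ell(p_t)]$ and
\[
\theta=u\,v\,\theta_i\,w[i:t],
\]
where $v$ leads from $p_t\cdot u$ to $p_i$. Then $\theta$ leads from $p_t$ to $p_t$, and the part after $u$ settles $p_t$.

For (B3), let $y_0$ be the part of $\hat w$ after the original position $t$. The suffix $\theta_iw[i:t]y_0$ of $\hat w$ lies in $Y(p_i)$. So $\theta y_0\in Y(p_t)$ by (\ref{prepend}), and $q\cdot\theta y_0\in\Acc$. Here $\theta$ is followed by $u$, and each later insertion $\theta_j$ is followed by $w[j:j+\ell(p_j)]$. Lemma~\ref{delete}(b) deletes these insertions one at a time and gives $q\cdot w[t:]\in\Acc$.

For (B2), the case where $t'$ is in the stretch of $t$ follows from (A1). So let $t'$ be deep in a later stretch, starting at $j$, and take $y\in Y(p_{t'})$. Let $y_1$ be the part of $\hat w$ between the original positions $t$ and $t'$. The string $\theta y_1$ is legal, being a prefix of $\theta y_0$, and it ends with $\theta_jw[j:t']$. The string $\theta_jw[j:t']y$ is legal by (\ref{prepend}). As $|\theta_j|\geq k$, we obtain $\theta y_1y\in Y(p_t)$, so $q\cdot\theta y_1y\in\Acc$. Since $t'\geq j+\ell(p_j)$, all insertions can be deleted as before. Hence $q\cdot w[t:t']y\in\Acc$ for all $y\in Y(p_{t'})$, which is (B2).\qed
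\end{proof}

Propositions~\ref{sound} and~\ref{complete} together give our main structural result.

\begin{theorem}[Normal form]
\label{main}
Let $L$ be a regular language whose minimal DFA has $n\geq1$ useful states. Then $\cov(L)$ is the least number of admissible relations $\rho$ whose languages $L_\rho$ cover $L$. Moreover, $\cov_k(L)=\cov(L)$ for all $k\geq20n^2+1$, and $\cov(L)\leq2^{n^2}$ whenever it is finite.
\end{theorem}

The quadratic order cannot be improved. The reason is the familiar one for local automata \cite{BS}.

\begin{example}
Take disjoint sets $P,P'$ of $r$ states each, and list $P\times P'$ as $(p_t,p'_t)$ for $1\leq t\leq r^2$. For $t<r^2$, a symbol $a_t$ labels just the transitions $p_t\to p_{t+1}$ and $p'_t\to p'_{t+1}$. Four further symbols lead from an initial state to $p_1$ and $p'_1$, and from $p_{r^2}$ and $p'_{r^2}$ to an accepting state. This DFA has $2r+2$ states.

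A string that can be read from two states is a substring of $a_1\cdots a_{r^2-1}$. So $\cov_{r^2+1}(L)=1$ by Lemma~\ref{cross}. A crossover at $a_1\cdots a_{r^2-1}$ leaves $L$, so $\cov_{r^2}(L)>1$.
\end{example}

\section{Counting the Components}
\label{sec:complexity}

\begin{theorem}
\label{class}
Given a DFA for $L$, deciding whether $\cov(L)\leq s$ is possible in polynomial time for $s=2$. It is NP-complete for every fixed $s\geq3$, $\Sigma_2^p$-complete for $s$ given in unary, and NEXPTIME-complete for $s$ given in binary. The lower bounds hold over an alphabet of two symbols.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Upper Bounds}

Admissibility can be tested in polynomial time. For (A2), search the product of three copies of $\A$ with a counter up to $2n^2$. Membership of a given string in $L_\rho$ is also polynomial. It remains to test coverage.

\begin{lemma}
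\label{short}
Let $\rho_1,\ldots,\rho_s$ be admissible. If some string of $L$ lies in none of the $L_{\rho_i}$, then some such string is shorter than $4n^2+n$.
\end{lemma}
\begin{proof}
By (A1), it suffices to check (B1) at the first deep position of each stretch. By (A1) and composition, it suffices to check (B2) from the last deep position of a stretch to the next deep position, and (B3) at the last deep position of the string.

If two deep positions carry the same state, delete the substring between them. This changes none of the listed checks, for any relation. So a shortest uncovered string has at most $n$ deep positions, and at most $4n^2$ others.\qed
\end{proof}

For $s$ in unary, guess $s$ admissible relations and check all short strings universally. This places the problem in $\Sigma_2^p$. For $s$ in binary, guess at most $\min(s,2^{n^2})$ relations and enumerate the short strings. This places it in NEXPTIME.

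For fixed $s$, observe that $L\setminus L_\rho$ has a nondeterministic automaton of polynomial size. It runs $\A$, guesses the one or two positions at which (B1), (B2) or (B3) fails, and follows the state $q$. It verifies with counters that those positions are deep. The intersection of $s$ such automata can be tested for emptiness in polynomial time, so the problem is in NP.

\subsection{Efficient Algorithm for Two Components}

\begin{definition}
The \emph{conflict graph} $G_k(L)$ is the undirected graph on $L$ that joins $xuy$ and $x'uy'$ whenever $|u|=k-1$ and $xuy'\notin L$. Loops are allowed.
\end{definition}

Every component is an independent set of $G_k(L)$. An independent set need not lie in a component, because repeated crossovers may leave $L$. With two colors, however, the graph carries all the information. (An analogous fact is known for covers by two threshold graphs \cite{RS}.)

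\begin{proposition}
\label{bip}
For every language $L$ and every $k$, $\cov_k(L)\leq2$ iff $G_k(L)$ is bipartite.
\end{proposition}
\begin{proof}
Necessity follows from Lemma~\ref{cross}. For sufficiency, fix a proper coloring with colors 1 and 2. Let $K$ consist of the strings of color 1 and the isolated strings. It is an independent set. We show that $K$ is closed under crossovers. The same argument applies to color 2.

Regard strings of length at least $k-1$ as walks in the de Bruijn graph on $\Sigma^{k-1}$. Let $x=x_1x_2$ and $y=y_1y_2$ be walks in $K$, split at the same vertex. Since they do not conflict, $w=x_1y_2$ is in $L$.

Suppose that $w\notin K$. Then $w$ has color 2 and conflicts with some $v\in K$. Up to left--right symmetry, there are splittings $v=v_1v_2$ and $w=w_1w_2$ at a common vertex with $v_1w_2\notin L$. Since $v$ and $y$ do not conflict, $w_2$ is longer than $y_2$. So $x_1=w_1m$ and $w_2=my_2$ for some walk $m$.

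The crossover $v'=v_1mx_2$ of $v$ and $x$ is in $L$. As $v_1my_2\notin L$, the string $v'$ conflicts with both $w$ and $y$. Hence $y$ has color 2 and is not isolated. This contradicts $y\in K$.\qed
\end{proof}

We now remove the dependence on $k$. For states $p,p'\in Q$ with a common loop, define
\begin{align*}
A_{p,p'}&=\{w\in L\mid p_t=p\text{ for some deep }t\},\\
B_{p,p'}&=\{w\in L\mid p_t=p'\text{ and }p\cdot w[t:]\notin\Acc\text{ for some deep }t\}.
\end{align*}
Let $G(L)$ be the graph on $L$ that joins all of $A_{p,p'}$ to all of $B_{p,p'}$, for each such pair.

\begin{proposition}
\label{limit}
$G(L)$ contains $G_k(L)$ for $k=20n^2+1$, and it is bipartite iff $\cov(L)\leq2$.
\end{proposition}
\begin{proof}
Let $xuy,x'uy'\in L$ and $xuy'\notin L$, with $|u|=20n^2$. More than $n^2$ positions of $u$ are deep in both strings, so a pair of states $(p,p')$ repeats among them. These states have a common loop, and $xuy\in A_{p,p'}$ and $x'uy'\in B_{p,p'}$. This proves the inclusion. By Proposition~\ref{bip}, $\cov(L)\leq2$ if $G(L)$ is bipartite.

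For the converse, by Theorem~\ref{main} it suffices to show that $L_\rho$ is independent in $G(L)$ when $\rho$ is admissible. Suppose that it meets both $A_{p,p'}$ and $B_{p,p'}$. Then $(p,p),(p',p')\in\rho$. Apply (A2) to a prefix of a power of the common loop, and finish the current turn of the loop with (A1). This gives $(p',p)\in\rho$, which contradicts (B3) for the string in $B_{p,p'}$.\qed
\end{proof}

The algorithm is as follows.
\begin{enumerate}
\item Keep the pairs $(p,p')$ for which $A_{p,p'}$ and $B_{p,p'}$ are both nonempty. Give each of these sets a Boolean variable.
\item Require the two variables of each pair to differ.
\item Require two variables to agree whenever their sets intersect.
\item Accept iff these equations have a solution.
\end{enumerate}
A proper 2-coloring is constant on each side of a complete bipartite graph with nonempty sides, so it gives a solution. Conversely, a solution colors the retained sets consistently, and all other strings are isolated. The sets have nondeterministic automata of polynomial size, built with counters as above. Hence the algorithm runs in polynomial time. When it accepts, the color of any given string can also be computed in polynomial time.

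\subsection{Lower Bounds}

We may use alphabets of polynomial size. Indeed, let $\varphi$ encode the $i$th symbol as $0^i1$. By Lemma~\ref{cross}, $\varphi^{-1}$ preserves $k$-TSS languages. Also $\varphi$ maps $k$-TSS languages to $k'$-TSS languages for some $k'$, since a long binary window contains a delimiter followed by $k-1$ complete codewords. Thus $\cov(\varphi(L))=\cov(L)$.

We also use the fact that a regular expression without repeated symbols denotes a 2-TSS language. This follows from Lemma~\ref{cross}, since the last symbol read determines the possible continuations.

Given a graph, take its edges as symbols. For a vertex $v$ with incident edges $e_1,\ldots,e_d$, take private symbols $v_0,\ldots,v_d$ and put
\[
P_v=v_0\,e_1^*\,v_1\cdots e_d^*\,v_d .
\]
When a window $k$ is under discussion, $\pi_v$ is the member of $P_v$ with all exponents equal to $k$. If $v$ and $v'$ are adjacent, then strings beginning with $\pi_v$ and $\pi_{v'}$ have a crossover that contains private symbols of both vertices. The next two constructions exclude such strings from $L$. The first adapts the coloring reduction of Pitt and Valiant \cite{PV}.

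\begin{proposition}
For fixed $s\geq3$, deciding $\cov(L)\leq s$ is NP-hard.
\end{proposition}
\begin{proof}
Let $L=\bigcup_vP_v$, which has a DFA of polynomial size. The union over an independent set is 2-TSS. No $k$-TSS subset of $L$ contains $\pi_v$ and $\pi_{v'}$ for adjacent $v,v'$. So $\cov(L)$ is the chromatic number of the graph.\qed
\end{proof}

\begin{proposition}
For $s$ in unary, deciding $\cov(L)\leq s$ is $\Sigma_2^p$-hard.
\end{proposition}
\begin{proof}
It is $\Sigma_2^p$-hard to evaluate
$\exists x\,\forall y\,\bigvee_{j=1}^s\bigl(X_j(x)\wedge Y_j(y)\bigr)$,
where the $X_j$ and $Y_j$ are satisfiable conjunctions of literals \cite{Stockmeyer}. Identify $Y_j$ with its set of solutions in $\{0,1\}^m$.

Form a graph from a clique on $1,\ldots,s$ and a further vertex $o$. For each pair $\{i,j\}$ with $X_i\wedge X_j$ unsatisfiable, add a vertex $\langle ij\rangle$. Join it to $o$ and to all clique vertices other than $i$ and $j$. With fresh symbols $\#,0,1$, let
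\[
L=P_o\#^*\{0,1\}^m\ \cup\ \bigcup_{j=1}^sP_j\#^*Y_j\ \cup\ \bigcup_{\langle ij\rangle}P_{\langle ij\rangle}.
\]
The first symbol selects the term, so $L$ has a DFA of polynomial size.

Suppose that $x$ witnesses the formula. If $X_j(x)$ holds, put $K_j=(P_o\cup P_j)\#^*Y_j$. Otherwise let $K_j$ be the union of $P_j\#^*Y_j$ and all $P_{\langle ij\rangle}$ that involve $j$. The union of the $K_j$ is $L$. In each $K_j$, every symbol other than $0$ and $1$ determines the possible continuations. So $K_j$ is $(m+2)$-TSS.

Conversely, let $L$ be the union of $k$-TSS languages $K_1,\ldots,K_s$. Pick $y_j\in Y_j$. No two strings $\pi_j\#^ky_j$ share a component, so we may assume that $\pi_j\#^ky_j\in K_j$. Then $\pi_{\langle ij\rangle}$ lies in $K_i$ or $K_j$.

Let $J$ be the set of $j$ such that $K_j$ contains a string $\pi_o\#^ky$. For $i,j\in J$ there can be no vertex $\langle ij\rangle$, since it would be adjacent to $o$. So the conjunctions $X_j$ with $j\in J$ are pairwise consistent, and they have a common solution $x$. For every $y$, the string $\pi_o\#^ky$ lies in some $K_j$ with $j\in J$. A crossover gives $\pi_j\#^ky\in L$, so $y\in Y_j$. Thus $x$ witnesses the formula.\qed
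\end{proof}

The last reduction is a succinct version of the reduction from set cover to DNF minimization, due to Gimpel and to Allender et al.\ \cite{Allender}. Exponential increases in complexity for inputs given by decision diagrams are known for graph problems \cite{FKVV}.

\begin{proposition}
For $s$ in binary, deciding $\cov(L)\leq s$ is NEXPTIME-hard.
\end{proposition}
\begin{proof}
We use the standard tiling problem \cite{vEB}. There is a fixed set $\Theta$ of at least two tiles, with horizontal and vertical constraints, for which the following is NEXPTIME-hard: given the first $m$ tiles of the bottom row, can the $2^m\times2^m$ square be tiled?

\paragraph{From tilings to subcubes.}
Name each cell by the string $c\in\{0,1\}^{2m}$ formed by the reflected Gray codes of its coordinates. The parity of $c$ is the parity of the sum of the coordinates. Adjacent cells differ in one bit. Name the edge between them by replacing that bit with $*$. Let $\langle\cdot\rangle$ encode $0,1,*$ as $10,01,00$ respectively.

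Put $N=4m+|\Theta|^2$. View a point of $\{0,1\}^N$ as an encoded name followed by a subset of $\Theta^2$, and order points coordinatewise. For a cell $c$ and a tile $\tau$, let $g(c,\tau)=(\langle c\rangle,\Lambda)$, where
\[
\Lambda=\begin{cases}
\{(\tau_0,\tau_1)\mid\tau_0\neq\tau\}&\text{if $c$ is even},\\
\{(\tau_0,\tau_1)\mid\tau_1\neq\tau\}&\text{if $c$ is odd}.
\end{cases}
\]
Let $Y$ be the set of points below some $g(c,\tau)$. Let $X\subseteq Y$ consist of
\begin{itemize}
\item $(\langle c\rangle,\emptyset)$, for each cell $c$;
\item $g(c,\tau)$, for each cell $c$ with prescribed tile $\tau$;
\item $(\langle e\rangle,\{(\tau_0,\tau_1)\})$, for each edge $e$ and each forbidden placement of $\tau_0$ on its even cell and $\tau_1$ on its odd cell.
\end{itemize}
The points below $g(c,\tau)$ form a subcube, and every subcube of $Y$ is contained in one of these. So a cover of $X$ by $4^m$ subcubes of $Y$ must choose exactly one tile for each cell. The points of the second kind are covered iff the prescribed tiles are chosen. Those of the third kind are covered iff no constraint is violated. Hence such a cover exists iff a tiling does.

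Both $X$ and $Y$ have DFAs constructible in polynomial time. For $Y$, it suffices to reject the code $11$ and to remember the parity and whether $*$ has occurred. For $X$, we use two facts about Gray codes, written with the most significant bit first. Two codes differing in one bit are consecutive iff the string after that bit lies in $\{\lambda\}\cup10^*$. The smaller number is even iff that string is empty. Together with the parity of the other coordinate, this identifies the edges and their orientations.

\paragraph{An exact cover.}
Let $\varepsilon(a)$ be $01$ or $10$ according to the parity of $a\in\{0,1\}^N$, and put
\[
Z=\{a11\mid a\in Y\}\cup\{a\,\varepsilon(a)\mid a\in Y\setminus X\}.
\]
The only neighbor of $a\,\varepsilon(a)$ in $Z$ is $a11$. So these extra points need $|Y\setminus X|$ subcubes, none of which meets $X11$. These subcubes can be chosen to cover $(Y\setminus X)11$ as well. All other subcubes of $Z$ lie in $Y11$. Hence $Z$ is a union of at most
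\[
s=4^m+|Y\setminus X|
\]
subcubes iff a tiling exists. We compute $s$ in polynomial time by counting paths in a DFA.

\paragraph{From subcubes to languages.}
Put $d=N+2$ and
\[
L=\bigcup_{a\in Z}f_0^*\,(1,a_1)\,f_1^*\cdots(d,a_d)\,f_d^*,
\]
where the $f_i$ and the pairs are symbols. This language has a DFA of polynomial size. Restricting the union to a subcube gives a 2-TSS language. Conversely, let $K\subseteq L$ be $k$-TSS, and consider the points $a$ whose string with all exponents $k$ lies in $K$. By Lemma~\ref{cross}, this set is closed under exchanging suffixes at any coordinate. So it is empty or a subcube. Thus $\cov(L)$ is the least number of subcubes with union $Z$.\qed
\end{proof}

This completes the proof of Theorem~\ref{class}. Since $\mathrm{P}\neq\mathrm{NEXPTIME}$, it follows unconditionally that $\cov(L)$ cannot be computed in polynomial time.

\section{Consequences}
\label{sec:cons}

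\paragraph{Learning.}
The number of clusters no longer has to be supplied to the learner.

\begin{corollary}
For each $k$, some algorithm converges, on every enumeration of a nonempty union $L$ of $k$-TSS languages, to a decomposition of $L$ with exactly $\cov(L)$ components.
\end{corollary}
\begin{proof}
The regular languages $\bigcup_{j\leq i}\overline{\{w_j\}}^{k}$ built from the examples $w_1,w_2,\ldots$ are eventually equal to $L$ \cite[Theorem~3]{LHV}. At each stage, compute the minimal DFA and output the first optimal decomposition given by Theorem~\ref{main}.\qed
\end{proof}

With membership and equivalence queries, no window has to be known. Angluin's algorithm \cite{Angluin} finds the minimal DFA in polynomial time. If $\cov(L)\leq2$, our algorithm then produces in polynomial time a rule that sorts strings into two clusters. By Proposition~\ref{limit} and the proof of Proposition~\ref{bip}, the closures of these clusters at window $20n^2+1$ have union $L$. The output is this rule, because explicit lists of allowed windows can be exponentially long.

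\paragraph{Shifts of finite type.}
A shift of finite type is the set of bi-infinite sequences whose substrings of some length $k$ lie in a given set. A shift $X$ is sofic if the language $L(X)$ of its finite substrings is regular.

\begin{corollary}
The least number of shifts of finite type whose union is a given sofic shift $X$ is computable.
\end{corollary}
\begin{proof}
The number is $\cov(L(X))$. The language of a shift of finite type is $k$-TSS for some $k$, which gives one inequality. Conversely, let $L(X)$ be the union of $k$-TSS languages $K_i$. Let $X_i$ be defined by the substrings of length $k$ that occur in $K_i$. By crossovers, every finite substring of a point of $X_i$ occurs in a member of $K_i$, so $X_i\subseteq X$. Each point of $X$ has infinitely many central substrings in a single $K_i$, and hence belongs to $X_i$.\qed
\end{proof}

\paragraph{Disjoint unions.}
The conclusion of \cite{LHV} mentions pairwise disjoint components. Our normal form need not preserve disjointness. The argument behind the delay theorem \cite{Straubing,Tilson} does, at the price of a longer window.

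\begin{proposition}
Let the transition monoid of $\A$ have $m$ elements. If $L$ is a disjoint union of $s$ languages that are $k$-TSS for some $k$, then it is one for $k=2m+1$. Hence the least such $s$ is computable.
\end{proposition}
\begin{proof}
For a string $v$, choose a nonempty $z(v)$ such that $v\,z(v)$ and $v$ act alike on all states. Put $z(v)=\lambda$ if there is none. Obtain $\psi(w)$ from $w$ by inserting $z(v)^k$ after each symbol, where $v$ consists of the last $m$ symbols of $w$ read so far, or all of them if there are fewer. Then $\psi(w)$ acts as $w$ does, so $\psi^{-1}(L)=L$.

Let $|u|=2m$. Two prefixes of the second half of $u$ act alike. So some position $t\geq m$ of $u$ receives a nonempty insertion $z^k$ that depends only on $u$. Hence $\psi(xuy)=\alpha z^k\beta$, where $\alpha$ depends only on $xu$ and $\beta$ only on $uy$. By Lemma~\ref{cross}, $\psi^{-1}$ maps $k$-TSS languages to $(2m+1)$-TSS languages. It also preserves disjoint unions. Finally, there are only finitely many $(2m+1)$-TSS languages to try.\qed
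\end{proof}

\section{Conclusion}

We have shown that the trade-off between the window and the number of strictly testable components ends at a window quadratic in the size of the automaton. The optimum can then be found by a search over relations on states. Two components can be separated in polynomial time, and for larger numbers the upper bounds given by this search are tight.

For disjoint components we proved only computability. We leave open whether a polynomial window suffices in that case, and whether the normal form extends to $k$-testable tree languages.

\end{document}
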